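# Pseudolikelihood Distance of Probabilistic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Bayes error rate between two graphical models is governed by the Euclidean norm of their single-variable conditional log-likelihood ratios. For interactions of bounded order and bounded total strength per variable, the truncated expectation of this norm is, up to a constant, a lower bound of the total variation distance at every temperature. It is also an upper bound whenever one of the two models satisfies a Poincaré inequality. The constants do not depend on the number of variables, the degree of the graph, the state spaces or the single-variable potentials. This extends a recent characterization for product distributions to dependent variables. We also bound the Kullback-Leibler divergence and the expected log-likelihood from both sides. For several parametric families, we replace the one-sided Lipschitz bounds of Honorio by matching bounds in terms of the parameters.

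## 1 Introduction

Graphical models are usually compared through their parameters or their local conditional distributions, while their statistical behavior depends on global quantities such as the Kullback-Leibler divergence $\mathcal{KL}$ and the Bayes error rate $\mathcal{BE}$. With equal priors, $1-2\mathcal{BE}$ is the total variation distance $\mathcal{TV}$.

Honorio (2011) proved that if the log-likelihood is Lipschitz continuous in the parameters, then

$$\mathcal{KL}\le \overline K\|\theta-\theta'\|_p,\qquad -\log\mathcal{BE}\le\log4+\widetilde K\|\theta-\theta'\|_p .$$

For discrete factor graphs, the gradient estimate in that paper gives the constant 2 with $p=1$, the norm dual to the one in which the gradient is bounded. The paper closes by asking for bounds in the opposite direction. This leads to the question of whether a single local quantity controls the Bayes error rate from both sides, with no loss in the dimension.

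Such a quantity is known for Gaussian distributions (Devroye et al., 2018). It was recently found for independent variables (Avital et al., 2026; also Smirnov, 2026, for Bernoulli variables). In that case $\mathcal{TV}$ is of order $\min\{1,\mathbb E\|\mathbf u\|_2\}$, where $u_n=(p_n-q_n)/(p_n+q_n)$ is evaluated at independent samples from $(p_n+q_n)/2$. The proof relies on independence.

For dependent discrete variables, the closest results concern Ising models. Variance lower bounds for linear and quadratic forms were proved in (Dagan et al., 2021; Diakonikolas et al., 2021), and they yield quadratic lower bounds of $\mathcal{KL}$. Upper bounds of $\mathcal{TV}$ by the Frobenius norm at high temperature appear in (Diakonikolas et al., 2021; Daskalakis et al., 2025). A linear lower bound of $\mathcal{TV}$ by an $\ell_\infty$ distance between parameters was proved in (Feng et al., 2025), for marginals bounded away from zero.

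In this paper, we consider the terms $U_n(\mathbf x)=\log\frac{p(x_n|\mathbf x_{-n})}{q(x_n|\mathbf x_{-n})}$ of the log-pseudolikelihood ratio (Besag, 1975), and the quantity

$$\Delta=\mathbb E_P\min\{1,\|\mathbf U\|_2\}+\mathbb E_Q\min\{1,\|\mathbf U\|_2\}.$$

Suppose that every factor involves at most $k$ variables, and that the interactions at every variable have total strength at most $\lambda$. Our main result (Theorem 14) is

$$c(k,\lambda)\,\Delta\;\le\;1-2\mathcal{BE}\;\le\;C(k,\lambda)\,\rho\,\Delta ,$$

where $\rho$ is the Poincaré constant of either model. The variables can be discrete or continuous, the two graphs can differ, and the marginals can be arbitrarily unbalanced. The lower bound needs no high-temperature assumption. For Ising models of bounded width, the method upgrades the $\ell_\infty$-norm of the difference of interactions to the Frobenius norm. We also show that the dependence on $k$, $\lambda$ and $\rho$ cannot be removed.

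## 2 Preliminaries

This section defines the models and recalls three standard tools. Table 1 lists the notation.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\mathbf x$ | point of $\Omega_1\times\dots\times\Omega_N$, a product of standard Borel spaces |
| $\mathbf x_A$, $\mathbf x_{-A}$ | coordinates inside and outside $A\subseteq\{1,\dots,N\}$ |
| $\mathbf x^{n\leftarrow y}$ | $\mathbf x$ with $x_n$ replaced by $y$ |
| $P_n$ | conditional distribution of $x_n$ given $\mathbf x_{-n}$ under $P$ |
| $\tau(t)$ | $\min\{1,\lvert t\rvert\}$ |
| $\mathcal{BE}$, $\mathcal{TV}$, $\mathcal{BC}$ | $\frac12\int\min(dP,dQ)$, $\;1-2\mathcal{BE}$, $\;\int\sqrt{dP\,dQ}$ |
| $a\lesssim b$ | $a\le Cb$, with $C$ depending only on $k,\lambda$ unless stated otherwise |
| $a\asymp b$ | $a\lesssim b$ and $b\lesssim a$ |

**Definition 1.** *A $(k,\lambda)$-factor graph is a distribution*

$$P(d\mathbf x)=\frac1{\mathcal Z}\exp\Big(\sum_c\phi_c(\mathbf x_c)\Big)\prod_n\mu_n(dx_n),$$

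*where $c$ ranges over sets of variables with $2\le|c|\le k$, the $\mu_n$ are arbitrary probability measures, $0\le\phi_c\le w_c$, and $\sum_{c\ni n}w_c\le\lambda$ for all $n$.*

Any bounded potential can be made nonnegative by adding a constant. Single-variable potentials are absorbed in $\mu=\prod_n\mu_n$ and need not be bounded.

**Definition 2.** *Let $\mathcal E_P(g)=\sum_n\mathbb E_P[\mathrm{Var}_{P_n}(g)]$. For $\rho\ge1$, the distribution $P$ is $\rho$-Poincaré if $\mathrm{Var}_P(g)\le\rho\,\mathcal E_P(g)$ for all $g\in L^2(P)$.*

Writing each variance with two independent copies gives

$$\mathcal E_P(g)=\mathcal E_P(-g)=\sum_n\mathbb E_P\int\big(g(\mathbf x^{n\leftarrow y})-g(\mathbf x)\big)_+^2\,P_n(dy).\tag{1}$$

**Remark 3.** *Definition 2 says that the Gibbs sampler has spectral gap at least $1/(\rho N)$. Product distributions have $\rho=1$, by the Efron-Stein inequality. If the Dobrushin influence matrix has spectral radius $r<1$, one can take $\rho=1/(1-r)$ (Wu, 2006).*

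The following tools can be found in (O'Donnell, 2014, Chapters 8 and 9).

- *Bonami's lemma.* A polynomial $F$ of degree at most $k$ in independent uniform signs satisfies $\mathbb EF^4\le9^k(\mathbb EF^2)^2$.
- *Paley-Zygmund inequality.* For $W\ge0$, we have $\mathbb P[W\ge\frac14\mathbb EW]\ge\frac12(\mathbb EW)^2/\mathbb EW^2$.
- *Orthogonal decomposition.* Let $M_A$ integrate the coordinates in $A$ against $\mu$. Every $g\in L^2(\mu_I)$ is an orthogonal sum $\sum_{S\subseteq I}g_S$, with $M_Ag=\sum_{S\cap A=\emptyset}g_S$ for $A\subseteq I$. If $g$ is a sum of functions of at most $k$ variables each, then $g_S=0$ for $|S|>k$.

The function $\tau$ is concave and subadditive on $[0,\infty)$, and

$$\tfrac12\tau(t)\le1-e^{-|t|}\le\tau(t),\qquad \tau(z)\ge\frac{z^2}{M^2}\,\tau(M)\quad\text{for }0\le z\le M.\tag{2}$$

## 3 Pseudolikelihood Distance and Implications

In this section, we define the pseudolikelihood distance, reduce its analysis to polynomials of random signs, and derive the general bounds.

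### 3.1 Pseudolikelihood Distance

Throughout, $P$ and $Q$ are $(k,\lambda)$-factor graphs, given by $(\mu_n,\phi_c,w_c)$ and $(\mu_n',\phi_c',w_c')$. We assume that $\mu_n$ and $\mu_n'$ have the same null sets, and we fix a finite version of $r_n=\log(d\mu_n/d\mu_n')$. The log-likelihood ratio

$$f=\log\frac{dP}{dQ}=\text{const}+\sum_nr_n+\sum_c(\phi_c-\phi_c')$$

is a sum of functions of at most $k$ variables each.

**Definition 4.** *Let $U_n(\mathbf x)=\log\frac{dP_n}{dQ_n}(x_n)$ and $\mathbf U=(U_1,\dots,U_N)$. The pseudolikelihood distance is*

$$\Delta=\mathbb E_P[\tau(\|\mathbf U\|_2)]+\mathbb E_Q[\tau(\|\mathbf U\|_2)].$$

The vector $\mathbf U$ involves no partition function.

**Lemma 5.** *The following hold for all $n$.*

*(a) $dP_n/d\mu_n$ and $dQ_n/d\mu_n'$ lie in $[e^{-\lambda},e^\lambda]$, and $|U_n(\mathbf x)-r_n(x_n)|\le2\lambda$.*

*(b) $f-U_n$ does not depend on $x_n$.*

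*(c) For $m\ne n$, changing $x_m$ changes $U_n$ by at most $B_{nm}$, where $\mathbf B$ is symmetric and nonnegative, with zero diagonal and row sums at most $4k\lambda$.*

*Proof.* We have $\log(dP_n/d\mu_n)=H_n-\log\int e^{H_n}d\mu_n$, where $H_n=\sum_{c\ni n}\phi_c\in[0,\lambda]$. The same holds for $Q$, which gives (a). Changing $x_m$ changes each of the two terms by at most $\sum_{c\ni n,m}w_c$. Hence (c) holds with $B_{nm}=2\sum_{c\ni n,m}(w_c+w_c')$. Finally, $f-U_n$ is the log-likelihood ratio of the marginals of $\mathbf x_{-n}$, which gives (b). ∎

### 3.2 Random Cubes

We show that $P$ is a mixture of uniform distributions on discrete cubes, and that these cubes capture the fluctuations of $f$. The construction starts from the coupling of (Edwards & Sokal, 1988). Its isolated vertices were used for Markov chains in (Blanca et al., 2018) and for anti-concentration of linear forms in (Chang, 2024).

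**Definition 6.** *Draw $X\sim P$. Given $X$, open each factor $c$ independently with probability $1-e^{-\phi_c(X_c)}$. Let $\omega$ be the set of open factors, $I=I(\omega)$ the set of variables in no open factor, and $\mathcal F$ the $\sigma$-field generated by $(\omega,X_{-I})$. Put*

$$\mathcal D(g)=\mathbb E[\mathrm{Var}(g(X)\mid\mathcal F)].$$

*Draw $Y\sim\mu$ independently. For $\epsilon\in\{\pm1\}^N$, let $X^\epsilon_n=Y_n$ if $n\in I$ and $\epsilon_n=-1$, and let $X_n^\epsilon=X_n$ otherwise. Let $\sigma=\sigma(\omega,X,Y)$ be the standard deviation of $F(\epsilon)=f(X^\epsilon)$ for uniform $\epsilon$, and put $\Gamma=\mathbb E[\tau(\sigma)]$.*

**Lemma 7.** *(a) Given $\mathcal F$, the vector $X_I$ has distribution $\mu_I$.*

*(b) $\mathbb P[S\subseteq I\mid X]\ge e^{-\lambda|S|}$ for every set $S$ of variables.*

*(c) For each fixed $\epsilon$, the families $(X^{\epsilon\epsilon'})_{\epsilon'}$ and $(X^{\epsilon'})_{\epsilon'}$ have the same distribution, where $\epsilon\epsilon'$ is the coordinatewise product. In particular, $X^\epsilon\sim P$ and $\mathcal D(g)=\frac12\mathbb E(g(X^\epsilon)-g(X^{-\epsilon}))^2$.*

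*Proof.* The joint distribution of $(X,\omega)$ is

$$\frac1{\mathcal Z}\prod_{c\in\omega}\big(e^{\phi_c(\mathbf x_c)}-1\big)\,\mu(d\mathbf x).\tag{3}$$

The product does not involve $\mathbf x_I$, which gives (a). Given $X$, factor $c$ is closed with probability at least $e^{-w_c}$, which gives (b).

By (a), exchanging $X_n$ and $Y_n$ for all $n\in I$ with $\epsilon_n=-1$ preserves the distribution of $(\omega,X,Y)$. This gives the first claim of (c). The others follow because $X^{\mathbf 1}=X$ and $X^{-\mathbf 1}$ are independent and identically distributed given $\mathcal F$. ∎

**Lemma 8.** *Let $\xi=9^{-k}/64$ and $V_n=f(X)-f(X^{n\leftarrow Y_n})$. Then:*

*(a) $\mathcal{TV}\ge\frac14\mathbb E_P[\tau(f)]\ge\xi\Gamma/4$.*

*(b) $\mathbb E[\tau(\|V_I\|_2)]\le2\sqrt k\,\Gamma$.*

*(c) $\Delta\ge\xi\Gamma$.*

*Proof.* We first fix $(\omega,X,Y)$, work with uniform $\epsilon$, and then average by Lemma 7(c). The function $F$ is a polynomial of degree at most $k$. Let $\epsilon^{\oplus n}$ be $\epsilon$ with sign $n$ reversed, and let $\delta_n(\epsilon)=F(\epsilon)-F(\epsilon^{\oplus n})$. The Fourier expansion gives

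$$4\sigma^2\le\mathbb E_\epsilon\|\delta\|_2^2=4\sum_S|S|\hat F(S)^2\le4k\sigma^2.$$

The inequalities below are trivial if $\sigma=0$, so assume $\sigma>0$.

(a) Bonami's lemma and the Paley-Zygmund inequality for $F^2$ give $\mathbb P_\epsilon[|F|\ge\sigma/2]\ge9^{-k}/2$. Hence $\mathbb E_\epsilon\tau(F)\ge\xi\tau(\sigma)$. Moreover, $\mathcal{TV}=\frac12\mathbb E_P|1-e^{-f}|\ge\frac14\mathbb E_P\tau(f)$ by (2).

(b) Jensen's inequality gives $\mathbb E_\epsilon\tau(\|\delta\|_2)\le2\sqrt k\,\tau(\sigma)$, and $\|\delta(\mathbf 1)\|_2=\|V_I\|_2$.

(c) Let $a_n(\epsilon)=\min\{|U_n(X^\epsilon)|,|\delta_n(\epsilon)|\}$. By Lemma 5(b), $\delta_n(\epsilon)=U_n(X^\epsilon)-U_n(X^{\epsilon^{\oplus n}})$. Therefore $a_n(\epsilon)+a_n(\epsilon^{\oplus n})\ge|\delta_n(\epsilon)|$, and so $\mathbb E_\epsilon a_n^2\ge\frac14\mathbb E_\epsilon\delta_n^2$. For $W=\sum_na_n^2$ we obtain

$$\mathbb E_\epsilon W\ge\tfrac14\mathbb E_\epsilon\|\delta\|_2^2\ge\sigma^2.$$

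By the Cauchy-Schwarz inequality and Bonami's lemma for each $\delta_n$,

$$\mathbb E_\epsilon W^2\le\mathbb E_\epsilon\|\delta\|_2^4\le9^k\big(\mathbb E_\epsilon\|\delta\|_2^2\big)^2\le16\cdot9^k(\mathbb E_\epsilon W)^2.$$

The Paley-Zygmund inequality now shows that $\|\mathbf U(X^\epsilon)\|_2\ge\sqrt W\ge\sigma/2$ with probability at least $9^{-k}/32$. ∎

The next lemma is the main step for the upper bound. It shows that resampling the variables in $I$ just once accounts for a constant fraction of the variance of any function. The comparison of cluster and single-variable dynamics in (Ullrich, 2011) requires bounded degree and would lose a factor of $N$ here. We avoid this by applying the Poincaré inequality to a smoothed function.

**Lemma 9.** *If $P$ is $\rho$-Poincaré, then $\mathrm{Var}_P(g)\le R\,\mathcal D(g)$ for all bounded $g$, where $R=4\rho e^\lambda(1+k\lambda)$.*

*Proof.* Given $\mathcal F$, decompose $g=\sum_{S\subseteq I}g_S$ and let $e_S=\mathbb E[g_S^2\mid\mathcal F]$. Then $\mathcal D(g)=\mathbb E\sum_{\emptyset\ne S\subseteq I}e_S$. Let $T$ be an independent, uniformly random set of variables, and define

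$$\bar g(\mathbf x)=\mathbb E[M_{I\cap T}\,g(\mathbf x)\mid X=\mathbf x].$$

By Jensen's inequality, $\mathbb E_P(g-\bar g)^2\le\mathbb E(g-M_{I\cap T}g)^2\le\mathcal D(g)$. Since $\mathrm{Var}_P(g)\le2\rho\,\mathcal E_P(\bar g)+2\mathbb E_P(g-\bar g)^2$, it suffices to prove

$$\mathcal E_P(\bar g)\le e^\lambda(1+k\lambda)\,\mathcal D(g).\tag{4}$$

Fix $n$. Split $\omega$ into the set $O$ of open factors that contain $n$ and the remainder $\omega'$. Let $\bigcup O$ be the set of variables covered by $O$, so that $I(\omega)=I(\omega')\setminus\bigcup O$. Define

$$\bar g_n(\mathbf x)=\mathbb E[M_{I(\omega')\cap(T\cup\{n\})}\,g(\mathbf x)\mid X=\mathbf x].$$

This function does not depend on $x_n$, because $x_n$ is integrated out and the conditional distribution of $\omega'$ does not involve $x_n$. Hence

$$\mathbb E_P[\mathrm{Var}_{P_n}(\bar g)]\le\mathbb E_P(\bar g-\bar g_n)^2\le\mathbb E\big(M_{I(\omega)\cap T}\,g-M_{I(\omega')\cap(T\cup\{n\})}\,g\big)^2.$$

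By (3), the weight of $(\mathbf x,\omega'\cup O)$ is at most $v(O)=\prod_{c\in O}(e^{w_c}-1)$ times the weight of $(\mathbf x,\omega')$. The possible sets $\omega'$ are exactly the sets of factors with $n\in I(\omega')$. The last expectation is therefore at most

$$\sum_Ov(O)\,\mathbb E\Big[1[n\in I]\big(M_{(I\cap T)\setminus\bigcup O}\,g-M_{I\cap(T\cup\{n\})}\,g\big)^2\Big],$$

where $O$ ranges over all sets of factors that contain $n$. We apply the orthogonal decomposition, drop the indicator of $n\in I$ and sum over $n$. This gives

$$\mathcal E_P(\bar g)\le\mathbb E\sum_{\emptyset\ne S\subseteq I}e_S\,K(S,T),$$

$$K(S,T)=\sum_n\sum_Ov(O)\,1\Big[S\cap T\subseteq\textstyle\bigcup O,\;\;S\cap(T\cup\{n\})\ne\emptyset\Big].$$

For each $n$ we have $\sum_Ov(O)=\prod_{c\ni n}e^{w_c}\le e^\lambda$. For each $c\ni n$ we also have $\sum_{O\ni c}v(O)\le(1-e^{-w_c})e^\lambda\le w_ce^\lambda$. There are two cases.

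- If $S\cap T=\emptyset$, only $n\in S$ contribute, so $K(S,T)\le|S|e^\lambda$. This case has probability $2^{-|S|}$.
- Otherwise, fix $j\in S\cap T$. Every contributing $O$ contains a factor $c\ni j$, so $K(S,T)\le e^\lambda\sum_{c\ni j}|c|w_c\le k\lambda e^\lambda$.

Thus $\mathbb E_TK(S,T)\le e^\lambda(1+k\lambda)$ for all $S$. Since $T$ is independent of $\mathcal F$, this proves (4). ∎

**Lemma 10.** *If $P$ is $\rho$-Poincaré and $a$ is a median of $f$ under $P$, then $\mathbb E_P[\tau(f-a)]\le16R\,\Gamma$.*

*Proof.* For $s>0$, let $g$ be $f-a$ clipped to $[-s,s]$. Suppose $|g(X)|=s$. An independent copy of $g(X)$ is then zero or of the opposite sign with probability at least $1/2$. Hence $\mathrm{Var}_P(g)\ge\frac14s^2P[|f-a|\ge s]$.

Clipping is a contraction, and $\mathbb E_\epsilon(F(\epsilon)-F(-\epsilon))^2\le4\sigma^2$. So Lemma 7(c) gives $\mathcal D(g)\le2\,\mathbb E\min\{s^2,\sigma^2\}$. By Lemma 9,

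$$P[|f-a|\ge s]\le8R\,\mathbb E\min\{1,\sigma^2/s^2\}.$$

We integrate over $s\in(0,1)$ and use $\int_0^1\min\{1,\sigma^2/s^2\}\,ds\le2\tau(\sigma)$. ∎

### 3.3 Kullback-Leibler Divergence and Expected Log-Likelihood

We show that the Poincaré inequality can be reversed for log-likelihood ratios, at every temperature. For $t\in[0,1]$, let $P^t\propto e^{-tf}P$. This is a $(k,\lambda)$-factor graph with potentials $(1-t)\phi_c+t\phi_c'$. In an exponential family, $P^t$ runs along the segment between the two parameters. Let $\mathcal I(t)=\mathcal E_{P^t}(f)$.

**Theorem 11.** *If $g\in L^2(P)$ is a sum of functions of at most $k$ variables each, then*

$$\mathcal E_P(g)\le ke^\lambda\,\mathrm{Var}_P(g).\tag{5}$$

*Consequently,*

$$\mathcal{KL}(P\|Q)\ge\frac{e^{-\lambda}}k\int_0^1(1-t)\,\mathcal I(t)\,dt,\qquad-\log\mathcal{BC}\ge\frac{e^{-\lambda}}k\,\mathcal J,$$

*where $\mathcal J=\frac12\int_0^1\min\{t,1-t\}\,\mathcal I(t)\,dt$. If every $P^t$ is $\rho$-Poincaré, both inequalities reverse with $\rho$ in place of $e^{-\lambda}/k$.*

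*Proof.* With $e_S$ as in Lemma 9, we have $e_S=0$ for $|S|>k$. By Lemma 7(b),

$$k\,\mathrm{Var}_P(g)\ge k\,\mathcal D(g)\ge\sum_n\mathbb E\big[1[n\in I](g-M_{\{n\}}g)^2\big]\ge e^{-\lambda}\sum_n\mathbb E_P(g-M_{\{n\}}g)^2.$$

The last sum is at least $\mathcal E_P(g)$, because $M_{\{n\}}g$ does not depend on $x_n$. This proves (5).

The function $\Lambda(t)=\log\mathbb E_Pe^{-tf}$ is continuous on $[0,1]$ and vanishes at both ends. It satisfies $\Lambda'(0+)=-\mathcal{KL}(P\|Q)$ and $\Lambda(1/2)=\log\mathcal{BC}$. For $0<t<1$ we have $\Lambda''(t)=\mathrm{Var}_{P^t}(f)<\infty$. Integrating twice gives

$$\mathcal{KL}(P\|Q)=\int_0^1(1-t)\Lambda''(t)\,dt,\qquad-\log\mathcal{BC}=\frac12\int_0^1\min\{t,1-t\}\Lambda''(t)\,dt.\tag{6}$$

It remains to apply (5), or Definition 2, to $P^t$. ∎

**Remark 12.** *Suppose that $P$ has finite entropy $\mathcal H(P)$ and that $Q$ has density $q$, relative to the same measure. The expected log-likelihood is $\mathbb E_P[\log q]=-\mathcal H(P)-\mathcal{KL}(P\|Q)$. Each lower bound of $\mathcal{KL}$ in this paper is therefore an upper bound of the expected log-likelihood, and conversely.*

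### 3.4 Bayes Error Rate

We show that $\Delta$ characterizes the Bayes error rate. Lemma 10 makes $f$ nearly constant under $P$, but $Q$ might still place its mass where $P$ has almost none. The following lemma rules this out, without a Poincaré inequality for $Q$.

**Lemma 13.** *If $P$ is $\rho$-Poincaré, then $1-\mathcal{BC}\lesssim\rho\Delta$.*

*Proof.* We may assume $\Delta<1/2$. Let

$$u_n=\tau(U_n),\qquad W=\sum_nu_n^2,\qquad\chi=1-\tau(W),\qquad g=\chi e^{-f/2}.$$

Note that $\mathbb E_Q\tau(W)\le\Delta$. We have $\mathbb E_Pg^2=\mathbb E_Q\chi^2\ge1-2\Delta$ and $0\le\mathbb E_Pg\le\mathcal{BC}$. Hence

$$1-\mathcal{BC}\le1-\mathcal{BC}^2\le2\Delta+\rho\,\mathcal E_P(g).$$

We prove $\mathcal E_P(g)\lesssim\Delta$ in three steps.

*Step 1: values with a large likelihood ratio.* Let $E_n=\{y:r_n(y)>2\lambda+1\}$ and $\zeta=\sum_n\mu_n(E_n)$. By Lemma 5(a), $U_n>1$ if $x_n\in E_n$, and $U_n\le4\lambda+1$ otherwise. Thus

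$$P_n(dy)\le e^{4\lambda+1}Q_n(dy)+e^\lambda\,1[y\in E_n]\,\mu_n(dy).\tag{7}$$

Under $P$, the probability of $x_n\in E_n$ given $x_1,\dots,x_{n-1}$ is at least $e^{-\lambda}\mu_n(E_n)$. So

$$\Delta\ge P[\exists n:x_n\in E_n]\ge1-\exp(-e^{-\lambda}\zeta).$$

By (2) and $\Delta<1/2$, we get $\zeta\le2e^\lambda\Delta$.

*Step 2: the cutoff.* Let $\kappa=1+8k\lambda$ and $d_m=u_m+2\sum_nB_{mn}u_n$. The matrix $\mathrm{Id}+2\mathbf B$ is symmetric and nonnegative, with row sums at most $\kappa$. Hence $d_m\le\kappa$ and $\sum_md_m^2\le\kappa^2W$.

Let $\mathbf x'=\mathbf x^{m\leftarrow y}$. Lemma 5(c) and the inequality $a^2-b^2\le2a(a-b)$ give $W(\mathbf x)-W(\mathbf x')\le d_m(\mathbf x)$. Therefore $(\chi(\mathbf x')-\chi(\mathbf x))_+\le d_m(\mathbf x)$. The left side vanishes unless $W(\mathbf x')<1$, in which case $W(\mathbf x)<1+\kappa$. By (1),

$$\mathcal E_Q(\chi)\le\kappa^2\,\mathbb E_Q\big[W\,1[W<1+\kappa]\big]\le\kappa^2(1+\kappa)\Delta.$$

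*Step 3: change of measure.* The function $e^{U_n-f}$ is the density of the $Q$-marginal of $\mathbf x_{-n}$ with respect to the $P$-marginal. Therefore

$$\mathbb E_P[\mathrm{Var}_{P_n}(g)]=\mathbb E_Q[\mathrm{Var}_{P_n}(\chi e^{-U_n/2})]\le2\,\mathbb E_Q\Big[\int\chi^2(e^{-U_n/2}-1)^2dP_n+\mathrm{Var}_{P_n}(\chi)\Big].$$

We use $(e^{-U_n/2}-1)^2\le(1+e^{-U_n})u_n^2$ and $e^{-U_n}dP_n=dQ_n$ for the first term. We use $\mathrm{Var}_{P_n}(\chi)\le\int(\chi-\int\chi\,dQ_n)^2dP_n$ for the second. By (7), the bracket is at most a constant times

$$\int\chi^2u_n^2\,dQ_n+\mathrm{Var}_{Q_n}(\chi)+\mu_n(E_n).$$

Summing over $n$ gives $\mathcal E_P(g)\lesssim\mathbb E_Q[\chi^2W]+\mathcal E_Q(\chi)+\zeta$. Since $\chi^2W\le\tau(W)$, each term is at most a constant times $\Delta$. ∎

**Theorem 14.** *Let $P$ and $Q$ be mutually absolutely continuous $(k,\lambda)$-factor graphs. With a universal constant $c>0$,*

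$$1-2\mathcal{BE}\;\ge\;\frac{c\,e^{-3\lambda}}{9^k\sqrt k}\,\Delta.\tag{8}$$

*If at least one of $P$ and $Q$ is $\rho$-Poincaré, then also*

$$1-2\mathcal{BE}\;\le\;C(k,\lambda)\,\rho\,\Delta.\tag{9}$$

*Proof.* For (8), let

$$\alpha_n(\mathbf x)=\int\tau\big(f(\mathbf x)-f(\mathbf x^{n\leftarrow y})\big)\,\mu_n(dy),\qquad\alpha=\Big(\sum_n\alpha_n^2\Big)^{1/2}.$$

Define $\alpha_n'$ and $\alpha'$ in the same way from $\mu_n'$.

We first bound $\alpha$. Condition on $X=\mathbf x$ with $\alpha(\mathbf x)>0$, and let $Z=\sum_{n\in I}(\alpha_n/\alpha)\tau(V_n)$, so that $Z\le\|V_I\|_2$. The variables $\tau(V_n)\in[0,1]$ have means $\alpha_n$, and they are independent of each other and of $I$. Hence

$$e^{-\lambda}\alpha\le\mathbb EZ\le\alpha,\qquad\mathbb EZ^2\le\alpha^2+\sum_n(\alpha_n/\alpha)^2\alpha_n\le\alpha^2+\alpha.$$

By the Cauchy-Schwarz inequality,

$$\mathbb E\tau(Z)\ge\mathbb E\frac Z{1+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb EZ+\mathbb EZ^2}\ge\frac{e^{-2\lambda}\alpha}{2+\alpha}\ge\frac{e^{-2\lambda}}3\tau(\alpha).$$

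We average over $X$ and use Lemma 8(a,b). This gives $\mathbb E_P\tau(\alpha)\le K\,\mathcal{TV}$ with $K=24\sqrt k\,e^{2\lambda}/\xi$. By symmetry, $\mathbb E_Q\tau(\alpha')\le K\,\mathcal{TV}$. Since $\tau$ takes values in $[0,1]$, replacing $P$ by $Q$ or $Q$ by $P$ in these expectations adds at most $\mathcal{TV}$.

Next, we compare $\mathbf U$ with $\alpha$ and $\alpha'$. Fix $\mathbf x$ and let $V(y)=f(\mathbf x)-f(\mathbf x^{n\leftarrow y})=U_n(\mathbf x)-U_n(\mathbf x^{n\leftarrow y})$. Then

$$1-e^{U_n(\mathbf x)}=\int(1-e^{V})\,dP_n\le e^\lambda\alpha_n,\qquad1-e^{-U_n(\mathbf x)}=\int(1-e^{-V})\,dQ_n\le e^\lambda\alpha_n'.$$

By (2), $\tau(U_n)\le2e^\lambda(\alpha_n+\alpha_n')$. Replacing every $U_n$ by $\tau(U_n)$ does not change $\tau(\|\mathbf U\|_2)$, so

$$\tau(\|\mathbf U\|_2)\le2e^\lambda\big(\tau(\alpha)+\tau(\alpha')\big).$$

Thus $\Delta\le2e^\lambda(4K+2)\,\mathcal{TV}$, which is (8).

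For (9), assume by symmetry that $P$ is $\rho$-Poincaré. Let $a$ be a median of $f$ under $P$. Lemmas 10 and 8(c) give $\mathbb E_P\tau(f-a)\lesssim\rho\Delta$.

If $a\le0$, then $\mathcal{TV}=\mathbb E_P(1-e^{-f})_+\le\mathbb E_P\tau(f-a)$, and we are done.

If $a>0$, we use $\mathcal{TV}=\mathbb E_P(e^{-f}-1)_+$. For $-1\le f\le0$ we have $e^{-f}-1\le2\tau(f-a)$. For $f<-1$ we have $e^{-f}-1\le5(e^{-f/2}-1)^2$. Since $\mathbb E_P(e^{-f/2}-1)^2=2(1-\mathcal{BC})$,

$$\mathcal{TV}\le2\,\mathbb E_P\tau(f-a)+10(1-\mathcal{BC}).$$

Lemma 13 completes the proof. ∎

We now obtain a two-sided version of Honorio's bound of the negative log-Bayes error rate, with no additive slack.

**Corollary 15.** *We have $-\log(2\mathcal{BE})\gtrsim\Delta+\mathcal J$. If every $P^t$ is $\rho$-Poincaré, then also $-\log(2\mathcal{BE})\lesssim\rho(\Delta+\mathcal J)$.*

*Proof.* The standard inequalities $\mathcal{BC}^2/2\le1-\mathcal{TV}\le\mathcal{BC}$ give

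$$\max\{\mathcal{TV},-\log\mathcal{BC}\}\le-\log(1-\mathcal{TV})\le2(\mathcal{TV}-\log\mathcal{BC}).$$

For the right side, use $-\log(1-\mathcal{TV})\le2\mathcal{TV}$ if $\mathcal{TV}\le1/2$, and $\log2\le2\mathcal{TV}$ otherwise. Now apply Theorems 11 and 14. ∎

**Remark 16.** *For independent variables, $k=\rho=1$ and $\lambda=0$, so the constants in Theorem 14 are universal. In that case $\Delta$ is equivalent to the expression of (Avital et al., 2026), whose result also allows marginals with different supports.*

## 4 Bounds for Specific Models

In this section, we apply the results to Bayesian networks, sparse factor graphs and binary models on arbitrary graphs. For the last two, we express the bounds in terms of the parameters.

### 4.1 Bayesian Networks

We show that bounded conditional densities are sufficient. The two networks being compared may have different graphs.

**Lemma 17.** *Consider a Bayesian network in which each variable has at most $k-1$ parents and at most $d$ children. Suppose that each $x_n$ has a conditional density with values in $[e^{-b},e^b]$ with respect to some probability measure $\mu_n$. Then the network is a $(k,2b(d+1))$-factor graph.*

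*Proof.* Absorb the densities of the roots in $\mu$. For every other variable, the log-density plus $b$ is a potential with values in $[0,2b]$. Each variable occurs in at most $d+1$ of these potentials. ∎

### 4.2 Sparse Factor Graphs

We show that the Euclidean norm of the parameters gives the correct order, for discrete or continuous variables. Let $P_\theta\propto e^{\theta^{\rm T}\boldsymbol\psi}\pi$, where $\pi$ is a product probability measure and $\|\theta\|_\infty\le b$. Each feature satisfies $|\psi_j|\le1$ and involves at most $k$ variables. Each variable occurs in at most $d$ features.

We assume that the features are not redundant: for some $\gamma>0$, $\mathrm{Var}_\pi(\eta^{\rm T}\boldsymbol\psi)\ge\gamma\|\eta\|_2^2$ for all $\eta$. Distinct nonconstant monomials of uniform signs have $\gamma=1$.

**Lemma 18.** *Let $P=P_\theta$, $Q=P_{\theta'}$ and $D=\|\theta-\theta'\|_2$. With constants depending only on $k,d,b,\gamma$,*

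$$1-2\mathcal{BE}\gtrsim\tau(D),\qquad\mathcal{KL}(P\|Q)\gtrsim D^2,\qquad-\log(2\mathcal{BE})\gtrsim D+D^2.$$

*The first inequality reverses, up to a factor $\rho$, if $P$ or $Q$ is $\rho$-Poincaré. So do the other two if every $P^t$ is $\rho$-Poincaré.*

*Proof.* The models are $(k,2bd)$-factor graphs. Let $\eta=\theta-\theta'$. Let $f_n=\sum_j\eta_j\psi_j$ and $s_n=\sum_j|\eta_j|$, where both sums run over the features that involve $x_n$. Then $U_n=f_n+\log\int e^{-f_n}dP_n$, so $|U_n|\le2s_n$. Hence $\|\mathbf U\|_2^2\le4kdD^2$ everywhere.

Every single-variable conditional has density at least $e^{-2bd}$ with respect to $\pi_n$. Thus $\mathrm{Var}_{P_n}(f)\ge e^{-2bd}\,\mathrm{Var}_{\pi_n}(f)$. The right side depends on at most $d(k-1)$ variables. By the chain rule, their marginal has density at least $e^{-2bd^2(k-1)}$ with respect to $\pi$. The Efron-Stein inequality and Lemma 5(b) give

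$$\gamma e^{-2bkd^2}D^2\le\mathcal E_P(f)\le\mathbb E_P\|\mathbf U\|_2^2\le4kdD^2.$$

By (2), $\Delta\asymp\tau(D)$. The lower bound of $\mathcal E_P(f)$ applies to every $P^t$, and $\mathcal I(t)\le\sum_ns_n^2$. So $\mathcal I(t)\asymp D^2$. Theorems 11 and 14 and Corollary 15 give the claims. ∎

### 4.3 Binary Models on Arbitrary Graphs

We now remove the bound on the degree. Let $\mathbf x\in\{\pm1\}^N$ and

$$P_\theta(\mathbf x)\propto\exp\Big(\sum_{1\le|S|\le k}\theta_S\prod_{n\in S}x_n\Big),\qquad\sum_{S\ni n}|\theta_S|\le b\quad\text{for all }n.$$

These are $(k,2b)$-factor graphs with $\mu_n(\pm1)\ge e^{-2b}/2$. Ising models are the case $k=2$. Let $P=P_\theta$, $Q=P_{\theta'}$ and $\eta=\theta-\theta'$.

**Lemma 19.** *Let $D_k^2=\sum_{|S|=k}\eta_S^2$ and $p=(e^{-4b}/2)^k$. For every $b$,*

$$1-2\mathcal{BE}\ge\frac{\xi p}4\,\tau(D_k),\qquad\mathcal{KL}(P\|Q)\ge\frac p2D_k^2,\qquad\mathcal{BE}\le\frac12e^{-pD_k^2/8}.$$

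*Proof.* For $|S|=k$, let $A_S$ be the event that $S\subseteq I$ and $X_n\ne Y_n$ for all $n\in S$. By Lemma 7(b), $\mathbb P[A_S]\ge p$. On $A_S$ we have $\hat F(S)=\pm\eta_S$. So $Z=(\sum_{|S|=k}\eta_S^21[A_S])^{1/2}$ satisfies $Z\le\sigma$, $Z\le D_k$ and $\mathbb EZ^2\ge pD_k^2$.

By (2), $\Gamma\ge p\,\tau(D_k)$, and Lemma 8(a) gives the first claim. Also $\mathrm{Var}_P(f)\ge\mathbb E\sigma^2\ge pD_k^2$. The same argument applies to each $P^t$. Now (6) and $2\mathcal{BE}\le\mathcal{BC}$ give the other two claims. ∎

For matching bounds, the lower-order parameters have to be centered. Let $\partial_Sf$ be the partial derivative of the multilinear polynomial $f$ in the variables of $S$. Expected derivatives play a similar role in the concentration inequalities of (Adamczak et al., 2019).

**Lemma 20.** *Let $D_P^2=\sum_{S\ne\emptyset}(\mathbb E_P[\partial_Sf])^2$. If $P$ and $Q$ are $\rho$-Poincaré, then $1-2\mathcal{BE}\asymp\tau(D_P)$, with constants depending only on $k,b,\rho$.*

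*Proof.* Let $g$ be a multilinear polynomial of degree at most $k$. We have $\mathrm{Var}_{P_n}(g)=\mathrm{Var}_{P_n}(x_n)(\partial_ng)^2$ and $e^{-2b}\le\mathrm{Var}_{P_n}(x_n)\le1$. So (5) and Definition 2 give

$$\mathrm{Var}_P(g)\asymp\mathbb E_P\|\nabla g\|_2^2=\sum_n\big((\mathbb E_P\partial_ng)^2+\mathrm{Var}_P(\partial_ng)\big).\tag{10}$$

Iterating $k$ times gives $\mathrm{Var}_P(f)\asymp\mathbb E_P\|\nabla f\|_2^2\asymp D_P^2$.

For the upper bound, (1) gives

$$\mathcal{TV}^2\le1-\mathcal{BC}^2=\mathrm{Var}_Q(e^{f/2})\le\rho\,\mathbb E_Q\big[e^f\|\nabla f\|_2^2\big]=\rho\,\mathbb E_P\|\nabla f\|_2^2\lesssim D_P^2.$$

For the lower bound, we prove $\|g\|_{L^4}\lesssim\|g\|_{L^2}$ under $P$ by induction on the degree. The claim is trivial for constants. By (1), the Cauchy-Schwarz inequality, the induction hypothesis and (10),

$$\mathrm{Var}_P(g^2)\le16\rho\,\mathbb E_P\big[g^2\|\nabla g\|_2^2\big]\le16\rho\,\|g\|_{L^4}^2\sum_n\|\partial_ng\|_{L^4}^2\lesssim\|g\|_{L^4}^2\|g\|_{L^2}^2.$$

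Since $\|g\|_{L^4}^4=\|g\|_{L^2}^4+\mathrm{Var}_P(g^2)$, the induction closes. The Paley-Zygmund inequality then gives $\mathcal{TV}\ge\frac14\mathbb E_P\tau(f)\gtrsim\tau(\|f\|_{L^2})\gtrsim\tau(D_P)$. ∎

**Remark 21.** *For Ising models with interaction matrices $\mathbf J,\mathbf J'$ and external fields $\mathbf h,\mathbf h'$, Lemma 20 reads*

$$1-2\mathcal{BE}\asymp\min\big\{1,\ \|\mathbf J-\mathbf J'\|_{\mathfrak F}+\|\mathbf h-\mathbf h'+(\mathbf J-\mathbf J')\,\mathbb E_P[\mathbf x]\|_2\big\},$$

*where $\|\cdot\|_{\mathfrak F}$ is the Frobenius norm. By Lemma 19, the lower bound by $\min\{1,\|\mathbf J-\mathbf J'\|_{\mathfrak F}\}$ holds at every temperature. For $k=2$, variance bounds of the kind used for the last two claims of Lemma 19 are due to (Diakonikolas et al., 2021). Through (6), such bounds control $\mathcal{TV}$ from below only by the square of the Frobenius norm.*

## 5 Necessity of the Assumptions

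We give three examples on $\{\pm1\}^N$ in which $\Delta$ and $\mathcal{TV}$ differ by a factor of order $\sqrt N$. Let $s=\sum_nx_n$ and $\varepsilon=N^{-1/2}$, with $N$ even.

First, the upper bound needs $\rho$. Let $P\propto e^{\beta s^2/(2N)}$ with fixed $\beta>1$, and let $Q\propto e^{s/N}P$. Both are $(2,2\beta)$-factor graphs. Since $|U_n|\le2/N$, we have $\Delta\le4\varepsilon$. Under $P$, the mean $s/N$ converges in distribution to the uniform distribution on $\{\pm m\}$ for some $m>0$ (Ellis, 1985). Hence $\mathcal{TV}\to\frac12\tanh m>0$.

Second, the lower bound needs $k$. Let $P$ be uniform and $Q=(1+\varepsilon\prod_nx_n)P$, so that $\lambda\le2$ and $k=N$. Then $\mathcal{TV}=\varepsilon/2$. However, $|U_n|\ge\varepsilon/2$ for all $n$, so $\Delta\ge1$.

Third, the lower bound needs $\lambda$. Let $P\propto e^{-s^2}$ and $Q\propto e^{\varepsilon s}P$, so that $k=2$. The central binomial coefficient is the largest, so $P[s=j]\le e^{-j^2}P[s=0]$. It follows that $\mathcal{TV}=O(\varepsilon)$ and $P[s=0]\ge1/2$. When $s=0$, every $U_n$ equals $\log\frac{1+e^{-4\pm2\varepsilon}}{1+e^{-4}}$, which is of order $\varepsilon$ in absolute value. Hence $\Delta$ stays bounded away from zero.

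## 6 Concluding Remarks

Several questions remain open. We have not optimized the dependence on $k$, $\lambda$ and $\rho$, and we do not know whether the factor $9^k$ in (8) can be made polynomial. Definition 1 excludes hard constraints and unbounded interactions, such as those of Gaussian graphical models. For dense spin glasses, $\lambda$ grows with $N$, so a version of Theorem 14 under a spectral assumption would be of interest. Finally, the first example of Section 5 shows that $\Delta$ can miss the relative weights of coexisting phases. A two-sided characterization at low temperature would have to account for these weights.

## References

Adamczak, R., Kotowski, M., Polaczyk, B., & Strzelecki, M. (2019). A note on concentration for polynomials in the Ising model. *Electronic Journal of Probability*. arXiv:1809.03187.

Avital, A., Kontorovich, A., Vershynin, R., & Zou, G. (2026). Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.

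Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician*, 24.

Blanca, A., Chen, Z., & Vigoda, E. (2018). Swendsen-Wang dynamics for general graphs in the tree uniqueness region. arXiv:1806.04602.

Chang, Y. (2024). Littlewood-Offord problems for Ising models. arXiv:2408.05720.

Dagan, Y., Daskalakis, C., Dikkala, N., & Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*. arXiv:2004.09370.

Daskalakis, C., Kandiros, V., & Yao, R. (2025). Estimating Ising models in total variation distance. arXiv:2511.21008.

Devroye, L., Mehrabian, A., & Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Diakonikolas, I., Kane, D. M., Stewart, A., & Sun, Y. (2021). Outlier-robust learning of Ising models under Dobrushin's condition. *COLT*. arXiv:2102.02171.

Edwards, R. G., & Sokal, A. D. (1988). Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. *Physical Review D*, 38.

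Ellis, R. S. (1985). *Entropy, Large Deviations, and Statistical Mechanics*. Springer.

Feng, W., Liu, H., & Yang, M. (2025). Approximating the total variation distance between spin systems. arXiv:2502.05437.

Honorio, J. (2011). Lipschitz parametrization of probabilistic graphical models. *UAI*. Posted on arXiv in February 2012.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Smirnov, G. (2026). TV between Bernoulli products, up to constants. arXiv:2609.19222.

Ullrich, M. (2011). Comparison of Swendsen-Wang and heat-bath dynamics. arXiv:1105.3665.

Wu, L. (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Annals of Probability*, 34.
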